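# A Sharp Corpus-Size Threshold for Matched Unsupervised Speech Recognition under Substitution Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised speech recognition (UASR) is often evaluated in the *matched* setting, which uses a parallel corpus with its pairing erased. Speech and text are then dependent, and existing UASR theory does not account for this dependence. We determine its value in a model with $n\to\infty$ syllable types, known boundaries and sentences of fixed length $L$. The tokenizer keeps each syllable with probability $s=s_0n^{-b}$ and otherwise outputs a uniform token. For the uniform language, which cannot be deciphered from independent corpora, exact recovery of the lexicon has a sharp threshold at

$$N^*=\frac{n\log n}{Ls\,\Pr[\mathrm{Bin}(L-1,s)\ge j-1]},\qquad j=\Big\lfloor\frac1{1-2b}\Big\rfloor+1$$

sentences, provided $b<(L-1)/(2L)$. For all other $b$, no corpus size allows recovery of a constant fraction of the lexicon. The upper bound uses exhaustive search and extends, up to a constant factor, to languages within a constant factor of uniform. For constant $s$ and the uniform language, erasing the pairing costs at most a factor $1/(1-(1-s)^{L-1})$ in data. In the same case with $L\ge3$, the empirical entropy criterion of SylCipher needs more data than the optimum by a factor exponential in $L$.

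## 1 Introduction

A recognizer trained on unpaired speech and text must find the correspondence between speech units and written units without examples. The usual explanation of its success is that the language has enough statistical structure to determine this correspondence. SylCipher (Wang et al., 2025) applies that idea to syllables. It comes with a zero-error guarantee for an entropy-constrained objective, assuming noiseless tokens, exact distributions and an identifiable language.

The experiments contain a second source of information. SylCipher's formulation takes speech and text to be independent, but its matched experiments use the transcripts of the training utterances as the text corpus. Its 40% relative improvement on LibriSpeech and all of its Mandarin results come from this setting. The extended version adds further languages that are also evaluated only in this way (Wang et al., 2026). In a matched corpus, the sampling fluctuations of the text reappear in the speech.

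We ask how far matched results can be improved by using this dependence. To isolate it, we consider a language in which all sentences are equally likely, so that linguistic statistics reveal nothing. Our contributions are as follows. The first three assume known boundaries and uniform substitution noise.

1. **A lower bound for every learner.** For the uniform language and fixed $L$, we bound the error at every corpus size. Only sentences that retain at least $j$ syllables contribute to the bound. The required corpus size therefore jumps by polynomial factors at accuracies $n^{-1/4},n^{-1/3},n^{-3/8},\dots$, and eventually becomes infinite.
2. **A matching upper bound.** An exponential-time estimator attains the threshold, including its leading constant, and the error exponent. It applies to any language within a constant factor of uniform, without knowing that language.
3. **An analysis of SylCipher's criteria** for the uniform language and constant $s$. For fixed $L\ge3$, the empirical entropy criterion has threshold $n\log n/(Ls^L)$. Positional unigram matching recovers the lexicon in polynomial time when $L\ge C(s)\log n$ and there are at least $n$ sentences.
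4. **A general leakage bound.** If sentences rarely resemble any fixed string, a finite model class containing a roughly correct recognizer suffices to restore many of the erased pairs.

**Paper organization.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the threshold, and Section 5 gives consequences for training and evaluation. Section 6 concludes. The proofs are in the appendices.

## 2 Related work

**Theory of UASR.** Wang et al. (2023) and Yang et al. (2026) obtain guarantees from rank conditions on the positional unigram matrix, and the guarantee of Wang et al. (2025) builds on the former. For the uniform language that matrix has rank one, so these results do not apply. Goldwasser et al. (2023) analyze unsupervised translation over finite model classes, and Proposition 1 is a union bound in that spirit. Matched evaluation predates SylCipher (see Baevski et al., 2021), but we know of no earlier analysis of its limits.

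**Database alignment.** Cullina et al. (2018) and Dai et al. (2019) recover a row permutation when the joint law of corresponding rows is known. Here that law depends on the unknown lexicon, which is the object to be recovered. Niu et al. (2026) treat Gaussian rows under an unknown rotation. Elimelech and Huleihel (2023) and Paslev and Huleihel (2023) bound the detectability of dependence between shuffled databases, uniformly in the number of rows. Lemma 1 is a version of their second-moment calculation.

**Graph matching.** For $L=2$, our model resembles correlated random graph matching, whose sharp thresholds are known (Cullina and Kiyavash, 2017; Wu et al., 2022). For longer sentences, noise leaves fragments of every size, and the learner does not know which fragments survived. The new step is to identify the fragment size that governs recovery and to prove that all smaller fragments together do not help. One of our estimators adapts $k$-core alignment (Cullina et al., 2019; Gaudio et al., 2022), and its analysis uses the peeling argument of Łuczak (1991).

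## 3 Matched syllable-level UASR

Text and speech types both range over $[n]$. The *lexicon* $\pi$ is a uniformly random permutation of $[n]$. Sentences $Y_1,\dots,Y_N\in[n]^L$ are drawn independently from a language $p$.

Each slot of each sentence is independently *clean* with probability $s$. In a clean slot, the speech token is $X_{t,i}=\pi(Y_{t,i})$. In any other slot it is an independent uniform element of $[n]$. The learner sees only the two multisets $\{X_t\}$ and $\{Y_t\}$, and outputs a map $\hat\pi$. Its error is

$$\operatorname{err}(\hat\pi)=\frac1n\,\#\{v:\hat\pi(v)\ne\pi(v)\}.$$

The case $s=1$ corresponds to the noiseless tokenizer in SylCipher's guarantee. We take $s=s_0n^{-b}$, with $s_0\in(0,1)$ and $b\ge0$ fixed and known. Unless stated otherwise, $L\ge2$ is fixed. The corpus size $N$ may depend arbitrarily on $n$, and "w.h.p." means with probability tending to one as $n\to\infty$. Logarithms are natural. Positive constants $c,C$ depend only on fixed parameters and may change between uses.

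**Languages.** A language is *$K$-flat* if $K^{-1}\le n^Lp(y)\le K$ for all $y$, with $K$ fixed. Its smallest relative type frequency is

$$\phi=\min_v\frac nL\sum_{i=1}^L\Pr[Y_{1,i}=v]\in[1/K,1].$$

The *uniform language* has $K=\phi=1$. In the unmatched setting, where the two corpora are sampled independently, this language yields data that are independent of $\pi$. Every learner then has expected error $1-1/n$.

## 4 The limits of the matched setting

### 4.1 The threshold

Define the *critical order* $j$ as the least integer with $j(1-2b)>1$, and put $j=\infty$ if $b\ge1/2$. Thus $j\ge2$, and $j\le L$ exactly when $b<(L-1)/(2L)$.

Call a pair $(X_t,Y_t)$ *heavy* if it has at least $j$ clean slots. The expected number of clean occurrences in heavy pairs, per type, is

$$\lambda=\frac{NLs}{n}\Pr[\mathrm{Bin}(L-1,s)\ge j-1].$$

We have $\lambda=\Theta(Ns^j/n)$ if $j\le L$, and $\lambda=0$ otherwise.

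**Theorem 1 (lower bound).** *For the uniform language, suppose $ne^{-\lambda}\to\infty$. Then every estimator satisfies, w.h.p.,*

$$\operatorname{err}(\hat\pi)\ge(1-o(1))e^{-\lambda}.$$

*For learners who are given the pairing, the same statement holds with $NLs/n$ in place of $\lambda$.*

**Theorem 2 (upper bound).** *Suppose the language is $K$-flat, $j\le L$ and $\lambda\to\infty$. For every fixed $\varepsilon\in(0,1)$, the estimator of Section 4.2 satisfies, w.h.p.,*

$$\operatorname{err}(\hat\pi)\le e^{-(1-\varepsilon)\phi\lambda}.$$

An error below $1/n$ is zero, and $\lambda=\log n$ at $N=N^*$. The two theorems therefore give the following.

**Corollary 1.** *Consider the uniform language and fix $\varepsilon\in(0,1)$.*

1. *If $b<(L-1)/(2L)$, exact recovery is achievable w.h.p. whenever $N\ge(1+\varepsilon)N^*$. Every estimator fails w.h.p. whenever $N\le(1-\varepsilon)N^*$.*
2. *If $\lambda\to\infty$ and $\lambda\le(1-\varepsilon)\log n$, the best error achievable w.h.p. is $e^{-(1+o(1))\lambda}$.*
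3. *If $b\ge(L-1)/(2L)$, every estimator has error $1-o(1)$ w.h.p., however large $N$ is.*

For $L\ge4$, the thresholds are as follows.

| Noise exponent | Critical order | Order of $N^*$ |
|---|---|---|
| $0\le b<1/4$ | 2 | $n^{1+2b}\log n$ |
| $1/4\le b<1/3$ | 3 | $n^{1+3b}\log n$ |
| $1/3\le b<3/8$ | 4 | $n^{1+4b}\log n$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $b\ge(L-1)/(2L)$ | $>L$ | $\infty$ |

**Intuition for the jumps.** The count table of $m$ fixed slots has $n^m$ entries, and corresponding speech and text entries have correlation about $s^m$. The information in such tables saturates at about $(ns^2)^m$ as the corpus grows. The lexicon has entropy about $n\log n$, so tables of order below $j$ never suffice. At order $j$, the remaining obstacle is that every type must occur in a surviving fragment.

**The cost of erasing the pairing.** For constant $s$,

$$N^*=\frac{n\log n}{Ls\,(1-(1-s)^{L-1})}.$$

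By Theorem 1, a supervised learner needs at least $(1-o(1))n\log n/(Ls)$ sentences. For $s=1/2$ and $L=10$, the asymptotic ratio is $512/511$. On this example, matched learning is within 0.2% of supervised learning in corpus size, while unmatched learning is impossible.

### 4.2 The estimator

Put $\delta=j(1-2b)-1$, so that $0<\delta\le1-2b$, and let $k=3L\lceil8/\delta\rceil$.

A *link* $(t,t')$ joins the sentence $Y_t$ to the utterance $X_{t'}$. It is *true* if $t=t'$ and *false* otherwise. A *matching* is a set of links that uses each sentence and each utterance at most once. Under a possibly partial map $\tau$, a link *agrees* in slot $i$ if $X_{t',i}=\tau(Y_{t,i})$.

**Small corpora ($\lambda\le\log^3n$).** An injection $\tau:V\to[n]$, with $V\subseteq[n]$, is *supported* if some matching has two properties:

- every link agrees in at least $j$ slots;
- every $v\in V$ occurs in an agreeing slot of at least $k$ links.

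Choose a supported injection with the largest domain and extend it to a permutation.

**Large corpora ($\lambda>\log^3n$).** Keep only the first $j$ slots. Let $M(z)$ count the text sentences equal to $z\in[n]^j$. Let $J$ be the $n\times n$ matrix with all entries $1/n$, and let $\Pi=(I-J)^{\otimes j}$. Set $A=\Pi M$ and output

$$\hat\pi\in\arg\max_{\tau}\sum_tA(\tau^{-1}X_t),$$

where $\tau$ ranges over permutations and acts slot by slot.

A separate argument is needed for large corpora because the learner cannot select corresponding subsets of the two corpora.

## 5 Consequences for training and evaluation

### 5.1 SylCipher's criteria

Token-wise bijective encoders into a common set of $n$ codes determine a permutation $\tau$ from text types to speech types. On empirical distributions, the entropy that SylCipher's theoretical objective constrains is

$$H_\tau=H\Big(\frac1{2N}\sum_t\big(\mathbf 1_{X_t}+\mathbf 1_{\tau(Y_t)}\big)\Big),$$

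where $\mathbf 1_z$ is the point mass at $z$. Noise generally makes the hard constraint infeasible, so we consider minimizing $H_\tau$.

SylCipher's last training stage includes the positional unigram loss of Wang et al. (2024). For a permutation, this loss is

$$\mathcal U_\tau=\frac1N\sum_v\sum_{i=1}^L\Big|\#\{t:Y_{t,i}=v\}-\#\{t:X_{t,i}=\tau(v)\}\Big|.$$

**Theorem 3.** *Consider the uniform language with constant $s\in(0,1)$.*

*(a) Fix $L\ge3$ and $a>0$, and let $N=\lceil a\,n\log n/(Ls^L)\rceil$. If $a>1$, then w.h.p. $\pi$ is the unique minimizer of $H_\tau$. If $a<1$, then w.h.p. it is not.*

*(b) There is $C(s)$ such that, if $L\ge C(s)\log n$ and $N\ge n$, then w.h.p. $\pi$ is the unique minimizer of $\mathcal U_\tau$. It can be found by linear assignment.*

By (a) and Corollary 1, the data requirement of the entropy criterion can be reduced by the factor

$$\frac{1-(1-s)^{L-1}}{s^{L-1}},$$

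and by no more. For $s=1/2$ and $L=10$, this factor is $511$. Part (b) shows that a loss already in use can decipher a matched corpus from sampling fluctuations alone.

### 5.2 General languages and recognizers

A weaker form of leakage holds without our noise model. Let $\approx$ be any similarity relation on strings, such as a bound on edit distance.

**Proposition 1.** *Let $(X_t,Y_t)$ be i.i.d. from any joint law, and let $\mathcal H$ be a finite class of recognizers fixed in advance. Suppose $\Pr[z\approx Y_1]\le\theta$ for every string $z$, where $0<N^2\theta<1$. For $\eta\in(0,1)$, put*

$$r=\left\lceil\frac{\log(|\mathcal H|/\eta)}{\log(1/(N^2\theta))}\right\rceil.$$

*Among all $h\in\mathcal H$ and all matchings of links with $h(X_{t'})\approx Y_t$, choose a largest matching. With probability at least $1-\eta$, it has fewer than $3r$ false links and at least*

$$\max_{h\in\mathcal H}\#\{t:h(X_t)\approx Y_t\}-3r$$

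*true links.*

This allows continuous speech, segmentation errors and uneven type frequencies.

## 6 Conclusion

For the uniform language with fixed sentence length and substitution noise, we determined the corpus size at which matched UASR becomes exact. At constant tokenizer accuracy it approaches the supervised requirement exponentially fast in $L$. At polynomially small accuracy it rises in discontinuous steps. Because the same language cannot be learned from independent corpora, a matched score alone does not establish that a method can learn from such corpora.

**Limitations.** The estimators in Theorem 2 take exponential time. The sharp threshold is not proved for Zipfian frequencies or boundary errors, and a structured language may be easier than the uniform one. Theorem 3 concerns criteria optimized over permutations. It does not show that SylCipher's trained networks rely on the dependence, and their matched and unmatched scores on SpokenCOCO are fairly close.

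## A Proof of Theorem 1

We use two lemmas, proved in Appendix D.

**Lemma 1.** *Let $P$ be a law on a finite product set with positive marginals. Suppose the matrix*

$$B(x,y)=\frac{P(x,y)}{\sqrt{P_X(x)P_Y(y)}}$$

*has singular values $1=\rho_0>\rho_1\ge\rho_2\ge\cdots$. For any number of i.i.d. samples from $P$, the mutual information between the multiset of first coordinates and the multiset of second coordinates is at most*

$$\frac1{1-\rho_1^2}\sum_{m\ge1}\rho_m^2.$$

**Lemma 2.** *Suppose each of $N$ i.i.d. subsets of $[n]$ contains any given type with probability $q=O(1/n)$, and any two given types with probability $O(q/n)$. If $ne^{-Nq}\to\infty$, then w.h.p. their union misses $(1+o(1))ne^{-Nq}$ types.*

*Proof of Theorem 1.* We find a large set of types about which the heavy pairs say nothing. We then show that all other pairs supply only $O(1)$ nats per type in that set.

**(i) Uncovered types.** Let $U$ be the set of text types that occur in no clean slot of a heavy pair, and let $u=|U|$. Lemma 2 applies with $q\le\lambda/N$. Hence, w.h.p.,

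$$u\ge(1-o(1))ne^{-\lambda}\to\infty.$$

**(ii) Side information.** Call a non-heavy pair *hidden* if it has no clean slot, or if one of its clean slots has text type in $U$. Give the learner the set $U$, the restriction of $\pi$ to its complement, the indices of the hidden pairs, and the full contents and clean slots of all other pairs. Condition on this information for the rest of the proof.

No revealed pair depends on $\pi|_U$. Thus $\pi|_U$ is a uniform bijection from $U$ to the known set $\pi(U)$. Given this bijection, the hidden pairs are i.i.d. The learner's remaining data are their two multisets.

Let $\omega=(1-s)^L$, which is bounded away from zero. Let $Z$ be the probability that a fresh pair is hidden, for this fixed $U$. Summing over the set $S$ of clean slots shows that a hidden pair has density $f=(\omega/Z)(1+G)$ relative to the uniform law on $[n]^L\times[n]^L$, where

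$$G(x,y)=\sum_{\substack{S\subseteq[L]\\1\le|S|<j}}\Big(\frac{ns}{1-s}\Big)^{|S|}\mathbf 1\big[x_S=\pi(y_S),\ y_i\in U\text{ for some }i\in S\big].$$

Each marginal of $f$ is a uniform law conditioned on an event of probability $Z$. Also $f\ge\omega/Z$. The marginal densities therefore satisfy

$$\omega/Z\le f_X,f_Y\le1/Z. \tag{1}$$

They depend on $\pi$ only through the known set $\pi(U)$.

**(iii) Information in the hidden pairs.** Write $\mathbb E_0$ and $\operatorname{Var}_0$ for moments under the uniform law. Every $S$ in the sum has $|S|(1-2b)\le1$, so $(ns^2)^{|S|}\le n$. By Cauchy–Schwarz,

$$\mathbb E_0G^2\le2^L\sum_S\Big(\frac{ns^2}{(1-s)^2}\Big)^{|S|}\frac{|S|u}{n}\le Cu. \tag{2}$$

The matrix of Lemma 1 is $B=n^{-L}f/\sqrt{f_Xf_Y}$. The sum $\sum_{m\ge1}\rho_m^2$ is its least squared Frobenius distance from a matrix of rank one. Comparing with $n^{-L}(\omega/Z)/\sqrt{f_Xf_Y}$, and using (1) and (2), gives

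$$\sum_{m\ge1}\rho_m^2\le\mathbb E_0\frac{(\omega/Z)^2G^2}{f_Xf_Y}\le Cu.$$

Next let $g(X)$ and $h(Y)$ have mean zero and variance one under $f$. By (1), $\operatorname{Var}_0g\ge Z$ and $\operatorname{Var}_0h\ge Z$. Hence

$$2-2\mathbb E_f[gh]=\mathbb E_f(g-h)^2\ge\frac\omega Z(\operatorname{Var}_0g+\operatorname{Var}_0h)\ge2\omega.$$

Since $\rho_1$ is the maximum of $\mathbb E_f[gh]$, we obtain $\rho_1\le1-\omega$. Lemma 1 now bounds the mutual information between the hidden multisets, given $\pi$, by $Cu$. This bound does not depend on the number of hidden pairs.

**(iv) From information to error.** Let $P$ be the joint law of $\pi|_U$ and the two hidden multisets. Let $Q$ be the product of their three marginals. Neither multiset's own law depends on $\pi|_U$, so (iii) gives $D_{\mathrm{KL}}(P\|Q)\le Cu$.

Let $F$ count the types in $U$ that the estimator gets right. Under $Q$, any $m$ specified guesses are all right with probability at most $(u-m)!/u!$. For $u\ge2$, this gives

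$$\mathbb E_Qu^F\le\sum_{m=0}^u\binom um(u-1)^m\frac{(u-m)!}{u!}\le e^u.$$

The variational inequality for relative entropy yields

$$(\log u)\,\mathbb E_PF\le D_{\mathrm{KL}}(P\|Q)+\log\mathbb E_Qu^F\le Cu.$$

By (i) and Markov's inequality, $F=o(u)$ w.h.p. This proves the first claim.

If the pairing is given, let $U$ instead consist of the types that are never clean. Lemma 2 applies with $q\le Ls/n$. Given the text, the clean slots and $\pi$ outside $U$, the paired data are independent of $\pi|_U$. Step (iv) then applies with divergence zero. ∎

## B Proof of Theorem 2

We use three further lemmas, also proved in Appendix D.

**Lemma 3.** *Let $Z_1,\dots,Z_N$ be independent. Let the event $E_{tt'}$ depend only on $Z_t$ and $Z_{t'}$, and put $\nu=\sum_{t,t'}\Pr[E_{tt'}]$. The probability that the events occur on all links of some matching of size $3r$ is at most $\nu^r/r!$.*

**Lemma 4.** *Suppose the language is $K$-flat, $j\le L$ and $1\le\lambda\le\log^3n$. W.h.p. the following holds for every map $\tau:[n]\to[n]$ for which $W=\{v:\tau(v)\ne\pi(v)\}$ is nonempty. If every link of a matching agrees under $\tau$ in at least $j$ slots, including a slot with text type in $W$, then the matching has fewer than $k|W|/L$ links.*

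For $S\subseteq[j]$, let $M_S$ be the table of text counts on the slots in $S$. Flatness, Bernstein's inequality and a union bound give, w.h.p.,

$$|M_S(z)-\mathbb EM_S(z)|\le C\Big(\sqrt{Nn^{-|S|}\log n}+\log n\Big)\quad\text{for all }S,z. \tag{3}$$

**Lemma 5.** *Suppose the language is $K$-flat, $2\le j\le L$ and $N=\Omega(n\log^3n)$. W.h.p. every permutation $\tau$ satisfies*

$$\|A-A\circ\tau^{-1}\|_2^2\ge c\,wN/n,$$

*where $w$ is the number of types that $\tau$ moves.*

*Proof of Theorem 2.* By passing to subsequences, we may treat the two estimators separately.

**(i) Small corpora: supported injections are correct.** Suppose a supported injection is wrong on a nonempty set $W$. Extend it by $\pi$ outside its domain. Each type in $W$ occurs in agreeing slots of at least $k$ supporting links, and each link has $L$ slots. So at least $k|W|/L$ of these links agree at a type in $W$. Lemma 4 excludes this w.h.p.

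**(ii) Small corpora: a large supported injection exists.** Start with $V=[n]$. Call a heavy pair *alive* if all its clean text types lie in $V$. Repeatedly remove from $V$ a type that is clean in fewer than $k$ alive pairs. When this stops, the alive pairs support $\pi|_V$.

The *degree* of a type is the number of heavy pairs in which it is clean. It is binomial with mean at least $(1-O(1/n))\phi\lambda$, where the correction accounts for repeated types within a sentence. Let $d$ count the types of degree below $k+6L$. For large $n$,

$$\mathbb Ed\le ne^{-(1-\varepsilon/2)\phi\lambda}.$$

By Markov's inequality, w.h.p.,

$$2d\le ne^{-(1-\varepsilon)\phi\lambda}\le n/\lambda^2. \tag{4}$$

We claim that w.h.p. at most $2d$ types are removed. If $d=0$, none are removed. Otherwise, suppose more than $2d$ are removed, and let $R$ consist of the first $r=2d$.

At least $r/2$ types in $R$ have degree at least $k+6L$. When such a type is removed, more than $6L$ of its heavy pairs contain an earlier removed type. Hence at least $3r$ heavy pairs have two or more text tokens in $R$.

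For a fixed set $R$ of size $r$, the number of such pairs is binomial with mean at most $C\lambda r^2/n$. The probability that some set of size $1\le r\le n/\lambda^2$ has $3r$ such pairs is at most

$$\sum_{1\le r\le n/\lambda^2}\Big(\frac{en}r\Big)^r\Big(\frac{C\lambda r}n\Big)^{3r}\le\sum_{r\ge1}\Big(\frac{C}{\lambda}\Big)^r=o(1).$$

This proves the claim. Together with (i) and (4), it proves the theorem for small corpora.

**(iii) Large corpora.** Relabel the speech types so that $\pi$ is the identity. Condition on a text corpus satisfying (3) and the conclusion of Lemma 5. The utterances remain independent.

Fix a permutation $\tau$ that moves $w\ge2$ types, and put $D=A-A\circ\tau^{-1}$. The score of the identity minus that of $\tau$ is $\sum_tD(X_t)$.

Let $\Gamma=sI+(1-s)J$. The expected table of speech counts is $\Gamma^{\otimes j}M$. The projection $\Pi$ commutes with permutations of types, so $\Pi D=D$. Also $\Pi\Gamma^{\otimes j}=s^j\Pi$. Therefore

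$$\mathbb E\sum_tD(X_t)=s^j\langle D,A\rangle=\tfrac12s^j\|D\|_2^2.$$

Put $\kappa=N/n^j$. For large $n$ we have $s\ge1/n$, so (3) gives

$$(\Gamma^{\otimes j}M)(z)=\sum_{S\subseteq[j]}s^{|S|}\Big(\frac{1-s}n\Big)^{j-|S|}M_S(z_S)\le C(\kappa+s^j\log n).$$

The variance of $\sum_tD(X_t)$ is thus at most $C(\kappa+s^j\log n)\|D\|_2^2$. In addition,

$$\|D\|_\infty\le2^{j+1}\|M\|_\infty\le C(\kappa+\log n).$$

Bernstein's inequality and Lemma 5 now give

$$\Pr\Big[\sum_tD(X_t)\le0\Big]\le\exp\Big(-\frac{c\,s^{2j}\|D\|_2^2}{\kappa+s^j\log n}\Big)\le\exp\Big(-cw\min\Big\{n^\delta,\frac\lambda{\log n}\Big\}\Big).$$

The right side is at most $e^{-cw\log^2n}$. At most $n^w$ permutations move $w$ types. A union bound shows that w.h.p. the identity is the unique maximizer. ∎

## C Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3(a).* Since $N^2/n^L\to0$, w.h.p. neither corpus has a repeated sentence and no false link agrees in all slots under $\pi$. Let $m(\tau)$ count the text sentences whose images under $\tau$ occur in the speech corpus. The mixture has $m(\tau)$ atoms of mass $1/N$, and all its other atoms have mass $1/(2N)$. Hence

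$$H_\tau=\log(2N)-\frac{m(\tau)}N\log2.$$

Suppose $a>1$. The number of entirely clean pairs containing a given type is binomial with mean $(a+o(1))\log n$. So w.h.p. every type lies in at least $k$ of them.

Let $\tau$ differ from $\pi$ exactly on $W\ne\varnothing$. Sentences that avoid $W$ contribute equally to $m(\tau)$ and $m(\pi)$. Sentences that meet $W$ contribute at least $k|W|/L$ to $m(\pi)$. By Lemma 4, applied with $j=2$ and $\lambda=\Theta(\log n)$, they contribute less than this to $m(\tau)$. Thus $H_\tau>H_\pi$.

Suppose $a<1$. The event $X_t=\pi(Y_t)$ has probability $(s+(1-s)/n)^L$ and is independent of $Y_t$. By Lemma 2, w.h.p. $n^{1-a+o(1)}$ types occur in no such pair. Exchanging the images of two of these types does not decrease $m$, so $\pi$ is not the unique minimizer. ∎

*Proof of Theorem 3(b).* Put $\mu=N/n\ge1$ and

$$\Delta_i(v,v')=\mu^{-1/2}\sum_t\big(\mathbf 1[Y_{t,i}=v]-\mathbf 1[X_{t,i}=\pi(v')]\big).$$

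For fixed $v,v'$, these variables are i.i.d. over $i$. Each is a scaled sum of independent symmetric variables with values in $\{-1,0,1\}$. Its variance tends to $2(1-s)$ if $v=v'$, and to $2$ otherwise. Its tails are uniformly subexponential, by Bernstein's inequality.

Along any subsequence on which $\mu$ converges in $[1,\infty]$, the two laws converge together with their absolute means. The limits are scaled differences of independent Poisson variables if $\mu$ stays bounded, and Gaussian otherwise. In both cases, the limit for $v\ne v'$ is the limit for $v=v'$ plus an independent, symmetric, unbounded variable. Strict Jensen's inequality makes its absolute mean larger.

By compactness of $[1,\infty]$, there is $\gamma(s)>0$ such that, for all large $n$, all $N\ge n$ and $v\ne v'$,

$$\mathbb E|\Delta_i(v,v')|-\mathbb E|\Delta_i(v,v)|\ge\gamma(s).$$

If $L\ge C(s)\log n$, Bernstein's inequality puts all $n^2$ averages $L^{-1}\sum_i|\Delta_i(v,v')|$ within $\gamma(s)/3$ of their means w.h.p. For every $v$, the corresponding term of $\mathcal U_\tau$ is then uniquely minimized by $\tau(v)=\pi(v)$. ∎

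*Proof of Proposition 1.* Fix $h$. For $t\ne t'$, let $E_{tt'}$ be the event $h(X_{t'})\approx Y_t$, and let $E_{tt}$ be empty. Independence gives $\nu\le N^2\theta$. By Lemma 3, the probability that some $h$ admits a matching with $3r$ false links is at most $|\mathcal H|(N^2\theta)^r\le\eta$.

For each $h$, the true links with $h(X_t)\approx Y_t$ form a matching. The chosen matching is at least as large as each of these, which gives the bound on true links. ∎

## D Proofs of the lemmas

*Proof of Lemma 1.* Let there be $\ell$ samples. Listing each multiset in an independent uniformly random order does not change the mutual information. The normalized joint probability matrix of the two lists is $\mathrm{Sym}\cdot B^{\otimes\ell}$, where $\mathrm{Sym}$ projects onto symmetric tensors.

The squared Frobenius norm of this matrix is the trace of $(BB^\top)^{\otimes\ell}$ on symmetric tensors, namely

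$$\sum_{m_1\le\dots\le m_\ell}\rho_{m_1}^2\cdots\rho_{m_\ell}^2\le\prod_{m\ge1}(1-\rho_m^2)^{-1}.$$

This squared norm is also the second moment of the likelihood ratio under the product of the marginals. By Jensen's inequality, its logarithm bounds the mutual information. Finally, $-\log(1-x)\le x/(1-x)$. ∎

*Proof of Lemma 2.* Eventually $Nq\le\log n$. A given type is missed with probability $(1-q)^N=(1+o(1))e^{-Nq}$. Two given types are both missed with probability at most

$$\exp\big(-2Nq+O(Nq/n)\big)=(1+o(1))e^{-2Nq}.$$

Chebyshev's inequality gives the claim. ∎

*Proof of Lemma 3.* In a matching, a link $(t,t')$ shares an index with at most two other links. A greedy choice from $3r$ links therefore gives $r$ links with pairwise disjoint index sets. Their events are independent. Summing over all such sets of $r$ links gives at most $\nu^r/r!$. ∎

*Proof of Lemma 4.* Condition on $\pi$, fix $\tau$, and put $w=|W|$. Let $E_{tt'}$ be the event that the link $(t,t')$ agrees as in the statement. We sum over a set of $j$ agreeing slots and over one slot in that set whose text type lies in $W$.

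The text type in a given slot lies in $W$ with probability at most $Kw/n$. There are two cases.

- If $t\ne t'$, the utterance is independent of the sentence. Its law is $K$-flat because the channel is doubly stochastic. It takes prescribed values in $j$ slots with probability at most $Kn^{-j}$.
- If $t=t'$, condition on the text. The slot with type in $W$ agrees with probability at most $1/n$. Each other slot agrees independently with probability at most $s+1/n$.

Since $N=\Theta(\lambda n/s^j)$ and $\delta\le1-b$, for large $n$ we have

$$\nu\le Cw\Big(\frac{N^2}{n^{j+1}}+\frac{Ns^{j-1}}{n^2}\Big)\le Cw\big(\lambda^2n^{-\delta}+\lambda n^{b-1}\big)\le wn^{-\delta/2}.$$

Apply Lemma 3 with $r=w\lceil8/\delta\rceil$, so that $3r=kw/L$. The failure probability for this $\tau$ is at most $(e\nu/r)^r\le n^{-4w}$. There are at most $n^{2w}$ maps with $|W|=w$, and $\sum_{w\ge1}n^{-2w}=o(1)$. ∎

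*Proof of Lemma 5.* Fix $\tau$ moving a set $W$ of $w\ge2$ types. Write $\nabla F=F-F\circ\tau^{-1}$, $M^\circ=M-\mathbb EM$ and $\kappa=N/n^j$. Then

$$\nabla A=(\nabla M+g)-(I-\Pi)\nabla M^\circ, \tag{5}$$

where $g=-(I-\Pi)\nabla\mathbb EM$ is deterministic. We show that the first term is large and the second is negligible.

**The first term.** The permutation $\tau$ moves at least $wn^{j-1}$ cells of $[n]^j$. From its cycles, choose at least $wn^{j-1}/3$ disjoint cell pairs $\{z,\tau^{-1}z\}$.

The total count of each cell pair is binomial with mean between $2\kappa/K$ and $2K\kappa$. Call the cell pair *full* if its total is at least $\max\{1,\kappa/K\}$. By the Paley–Zygmund inequality, this has probability at least $c\min\{1,\kappa\}$.

Multinomial counts are negatively associated, so Chernoff's bounds apply to increasing indicators of disjoint groups of counts (Dubhashi and Ranjan, 1998). Put

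$$m=wn^{j-1}\min\{1,\kappa\}.$$

Then at least $cm$ cell pairs are full, except with probability $e^{-cm}$.

Condition on the totals of all chosen cell pairs. Their splits are independent binomial variables, with success probabilities bounded away from $0$ and $1$ by flatness. For a cell pair with total $\ell\ge1$,

$$(\nabla M+g)(z)=2M(z)-\ell+g(z).$$

This variable has second moment at least $c\ell$. Its fourth moment is at most a constant times the square of its second moment, whatever the shift $g(z)$. By Paley–Zygmund, its square is at least $c\ell$ with probability at least $c$.

A second Chernoff bound gives

$$\|\nabla M+g\|_2^2\ge c\,m\max\{1,\kappa\}=c\,wN/n, \tag{6}$$

except with probability $2e^{-cm}$. Since $m\ge cw\log^3n$, a union bound shows that w.h.p. (6) holds for all $\tau$.

**The second term.** Let $J_i$ average over coordinate $i$. These are commuting orthogonal projections, so $I-\Pi\preceq\sum_iJ_i$. It follows that

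$$\|(I-\Pi)\nabla M^\circ\|_2^2\le\frac1n\sum_{i=1}^j\big\|\nabla M^\circ_{[j]\setminus\{i\}}\big\|_2^2\le\frac4n\sum_{i=1}^j\ \sum_{z\text{ meets }W}M^\circ_{[j]\setminus\{i\}}(z)^2,$$

where $z\in[n]^{j-1}$ meets $W$ if one of its coordinates lies in $W$. Assume (3). There are two cases.

- If $N\ge n^{j-1}$, the inner sum has $O(wn^{j-2})$ terms, each of size $O(Nn^{1-j}\log^2n)$.
- If $N<n^{j-1}$, every entry has absolute value $O(\log n)$. The absolute values sum to $O(wN/n)$, by flatness and the single-slot case of (3).

In both cases the inner sum is $O(w(N/n)\log^2n)$. The second term of (5) therefore has squared norm $o(wN/n)$, uniformly in $\tau$. The triangle inequality and (6) finish the proof. ∎
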